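# A Short Proof of the Prophet Inequality with Correlated Arrival Probabilities, with Application to Two-Sided Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prophet inequality of Truong and Wang (2019), a seller with one item faces customers whose arrival probabilities depend on an observed exogenous process with a known law. Given the path of this process, arrivals are independent across periods, at most one occurs per period, and their expected number is at most $\bar{\mathcal T}$. The theorem states that an explicit threshold policy earns in expectation at least $1/(1+\bar{\mathcal T})$ of the total reward of all arriving customers, and hence of the reward of a prophet. We prove this theorem, for the same policy and every $\bar{\mathcal T}$, by one backward induction of a few lines. The proof needs no auxiliary lemma, martingale, or worst-case instance.

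We also give a short proof of their $1/4$ guarantee for two-sided matching. In that problem, supply can wait and demand cannot, arrival probabilities are known, and arrivals are independent across periods and between the two sides, with at most one per side in each period.

## 1. Introduction

A gambler who inspects independent non-negative rewards with known distributions, and may keep only one, can secure half the expected reward of a prophet who sees them all in advance (Krengel and Sucheston 1977, 1978). Under arbitrary dependence, no constant fraction is possible (see Hill and Kertz 1992). Truong and Wang (2019) identified a useful intermediate case. An observed exogenous process, such as the weather, sets the probability with which each reward appears. The process may have any known law, provided that these probabilities sum to at most $\bar{\mathcal T}$ along every path. They showed that a simulation-based threshold policy, $\mathsf{STP}$, is then $1/(1+\bar{\mathcal T})$-competitive.

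Their motivation was online task assignment, where both workers and tasks arrive at random. The stream of tasks routed to one worker depends on which other workers have appeared, so its arrival probabilities are correlated over time. The prophet inequality controls the loss at each worker and leads to a $1/4$-competitive matching algorithm.

To our knowledge, the only earlier proofs of the theorem are the two in the original paper. One transforms the data into a worst-case instance and treats $\bar{\mathcal T}=1$. The other covers every $\bar{\mathcal T}$ in four steps. It expresses the reward of $\mathsf{STP}$ through an auxiliary stopped process, proves an inequality for ratios of sums, deduces that the process is a submartingale, and applies optional stopping.

This paper makes the following contributions.

- We replace those four steps by one induction (Theorem 1). The threshold is a fraction: expected future reward over a budget $b\ge1$. We clear the denominator and consider $b$ copies of the policy's value. One copy pays for the current customer, if there is one. The remaining copies pay for the future.
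- We explain the formula for the threshold. It is the continuation value of a randomized policy of the type introduced by Alaei (2014).
- We rederive the $1/4$ guarantee for the original matching algorithm and model (Theorem 2). The routing estimate becomes a single use of Jensen's inequality.

The models, algorithms and guarantees are due to Truong and Wang. Our contribution is the analysis, which uses none of their results.

## 2. Literature Review

We discuss four lines of related work.

### 2.1. Prophet Inequalities

For independent rewards, Samuel-Cahn (1984) obtained the factor $1/2$ with one fixed threshold. Forms of dependence studied more recently include linear correlations (Immorlica et al. 2020), pairwise independence (Caragiannis et al. 2021), and a latent common state (Correa et al. 2026). Our setting is that of Truong and Wang (2019), where the state is observed and the threshold moves with it.

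Their submartingale property amounts to a one-period inequality for the thresholds, and that inequality is also implicit in our induction. They obtain it by comparing fractions with different denominators. We obtain it by writing $b=N+(b-N)$, where $N$ indicates an arrival.

### 2.2. Contention Resolution

For independent arrivals of total probability at most one, the "magician" of Alaei (2014) accepts customers at random so that each one, upon arriving, is served with probability $1/2$. Lee and Singla (2018, Appendix A.1) give a short account. The same rule can be run along each path of the exogenous process, as we show in Remark 1. This yields a randomized policy with the desired ratio. The theorem considered here concerns the deterministic policy $\mathsf{STP}$, which we analyze directly.

### 2.3. Revenue Management

Backward induction is a standard way to show that a policy earns at least the value estimate that guides it. The idea goes back to policy improvement (Howard 1960). Ma et al. (2020) and Jiang (2023) obtain guarantees of this kind in network revenue management, for independent and Markovian arrivals respectively. Their estimates are built by a backward recursion, and their guarantees are stated against the best online policy. We borrow the inductive format. Here the estimate is given in closed form, and the benchmark is the total reward of all arrivals.

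### 2.4. Online Matching

Alaei et al. (2012) match random demand to a fixed supply by routing according to a linear program and then solving a stopping problem at each supply unit. Truong and Wang (2019) extend this design to random supply with time-varying arrival probabilities. We keep their algorithm unchanged.

## 3. Prophet Inequality with Correlated Arrivals

### 3.1. Problem Formulation

Write $[n]=\{1,\dots,n\}$. A platform has one unit of a resource to sell during periods $1,\dots,T$. Selling it to a customer of type $i\in[I]$ in period $t$ earns $r_{it}\ge0$. A rejected customer does not return.

The exogenous information available in period $t$ is $S_t$. It includes the earlier information, so $S_t$ determines $S_{t-1}$, and $S_0$ is a constant. The law of $S_T$ is known and arbitrary.

In period $t$, the platform first sees $S_t$. Then a customer of type $i$ arrives with probability $p_{it}(S_t)$, where $\sum_i p_{it}(S_t)\le1$. Formally, let $u_1,\dots,u_T$ be uniform on $[0,1]$, independent of each other and of $S_T$. The indicator $X_{it}$ of a type-$i$ arrival equals one when $u_t$ falls in the $i$th of $I$ consecutive disjoint intervals of lengths $p_{1t}(S_t),\dots,p_{It}(S_t)$.

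The platform knows a constant $\bar{\mathcal T}$ such that

$$
\sum_{t=1}^T\sum_{i=1}^I p_{it}(S_t)\le\bar{\mathcal T}\qquad\text{almost surely.}\tag{1}
$$

We summarize period $t$ by

$$
N_t=\sum_i X_{it}\in\{0,1\},\qquad Y_t=\sum_i r_{it}X_{it}.
$$

Thus $N_t$ indicates an arrival, and $Y_t$ is the reward on offer, which is zero when nobody arrives. Both are functions of $(S_t,u_t)$, and

$$
\mathbb E[N_t\mid S_T]=\sum_i p_{it}(S_t),\qquad \mathbb E[Y_t\mid S_T]=\sum_i r_{it}\,p_{it}(S_t).\tag{2}
$$

### 3.2. Definition of Competitive Ratios

An online algorithm $\mathsf{ON}$ decides in period $t$ from $S_t$ and the arrivals so far. The offline algorithm $\mathsf{OFF}$ sees all arrivals in advance and acts optimally. Denote their rewards by $V^{\mathsf{ON}}$ and $V^{\mathsf{OFF}}$.

**Definition 1.** $\mathsf{ON}$ is *$c$-competitive* if $\mathbb E[V^{\mathsf{ON}}]\ge c\,\mathbb E[V^{\mathsf{OFF}}]$.

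### 3.3. Offline Algorithm and Its Upper Bound

Since $V^{\mathsf{OFF}}=\max_t Y_t\le\sum_t Y_t$, equation (2) gives

$$
\mathbb E[V^{\mathsf{OFF}}]\le R:=\mathbb E\Big[\sum_{t=1}^T\sum_{i=1}^I r_{it}\,p_{it}(S_t)\Big].\tag{3}
$$

## 4. Online Algorithm

For $t=0,\dots,T$, define the *budget* and the *threshold*

$$
b_t=1+\bar{\mathcal T}-\sum_{t'\le t}\sum_i p_{it'}(S_{t'}),\qquad
h_t=\frac1{b_t}\,\mathbb E\Big[\sum_{t'>t}\sum_i r_{it'}\,p_{it'}(S_{t'})\,\Big|\,S_t\Big].
$$

Both are functions of $S_t$, and $h_t$ is the threshold $h(S_t)$ of Truong and Wang. While the resource is unsold, $\mathsf{STP}$ accepts a customer in period $t$ exactly when the customer's reward is at least $h_t$.

By (1) and (2), these definitions say that

$$
b_t\ge1,\qquad b_t=b_{t-1}-\mathbb E[N_t\mid S_t],\qquad b_th_t=\mathbb E[Y_{t+1}+\dots+Y_T\mid S_t].\tag{4}
$$

### 4.1. Performance Guarantee

Let $W_t$ be the reward that $\mathsf{STP}$ collects if it is started in period $t+1$ with the resource in hand, and let $v_t=\mathbb E[W_t\mid S_t]$. Then $W_0=V^{\mathsf{STP}}$ and $W_T=0$. Because $W_t$ is a function of $(S_T,u_{t+1},\dots,u_T)$, we also have $\mathbb E[W_t\mid S_t,u_t]=v_t$.

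**Theorem 1** (Truong and Wang 2019, Theorem 2). *In the model of Section 3.1, including the bound (1), we have $v_t\ge h_t$ almost surely for every $t$. In particular,*

$$
\mathbb E[V^{\mathsf{STP}}]\ \ge\ h_0=\frac{R}{1+\bar{\mathcal T}}\ \ge\ \frac{\mathbb E[V^{\mathsf{OFF}}]}{1+\bar{\mathcal T}}.
$$

*Proof.* We use backward induction, starting from $v_T=h_T=0$. Suppose that $v_t\ge h_t$. Let $G=\mathbb E[W_{t-1}\mid S_t,u_t]$ be the value of the policy once it has seen period $t$.

If it sells in period $t$, then $G=Y_t\ge h_t$. If it does not, then $G=v_t\ge h_t\ge Y_t$. In both cases $G$ is at least $Y_t$ and at least $h_t$. Since $N_tY_t=Y_t$ and $b_{t-1}\ge1\ge N_t$,

$$
b_{t-1}G\;=\;N_tG+(b_{t-1}-N_t)G\;\ge\;Y_t+(b_{t-1}-N_t)h_t.\tag{5}
$$

Take expectations given $S_t$ and use (4):

$$
b_{t-1}\,\mathbb E[W_{t-1}\mid S_t]\;\ge\;\mathbb E[Y_t\mid S_t]+b_th_t\;=\;\mathbb E[Y_t+\dots+Y_T\mid S_t].\tag{6}
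$$

Taking expectations given $S_{t-1}$ yields $b_{t-1}v_{t-1}\ge b_{t-1}h_{t-1}$, which completes the induction. The final claim is the case $t=0$ together with (3). ∎

With $t=1$ and $\bar{\mathcal T}=1$, inequality (6) is the bound conditional on $S_1$ in Theorem 1 of Truong and Wang. The induction therefore covers the conclusions of both of their methods. The next two remarks are not needed for any proof.

**Remark 1 (origin of the threshold).** Consider the policy that ignores rewards and accepts a customer in period $t$ with probability $1/b_{t-1}$. For $\bar{\mathcal T}=1$ and deterministic arrival probabilities, this is Alaei's magician.

Given $S_T$, a resource that is unsold before period $t$ survives that period with probability $b_t/b_{t-1}$. These factors telescope. A resource unsold after period $t$ therefore goes to type $i$ in period $t'>t$ with probability

$$
\frac{b_{t'-1}}{b_t}\cdot\frac{p_{it'}(S_{t'})}{b_{t'-1}}=\frac{p_{it'}(S_{t'})}{b_t}.
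$$

Hence the continuation value of this policy is exactly $h_t$, and $\mathsf{STP}$ is obtained from it by one step of policy improvement.

**Remark 2 (inexact thresholds).** Suppose that the policy uses thresholds $g_t(S_t)\in[\alpha h_t,h_t]$ for a constant $\alpha\in(0,1]$. Take $v_t\ge\alpha h_t$ as the induction hypothesis. A sale gives $G=Y_t\ge\alpha h_t$, and no sale gives $G=v_t\ge\alpha h_t\ge\alpha Y_t$. So (5) and (6) hold with their right-hand sides multiplied by $\alpha$, and the policy earns at least $\alpha R/(1+\bar{\mathcal T})$ in expectation.

## 5. Application to Two-Sided Matching Problems

We now prove the matching guarantee, again from first principles.

### 5.1. Model

In each period $t\in[T]$, at most one demand unit and at most one supply unit arrive. The demand unit $(i,t)$, of type $i$, arrives with known probability $\lambda_{it}>0$. The supply unit $k=(j,s)$, of type $j$ in period $s$, arrives with known probability $\mu_k>0$, and $M_k$ is its arrival indicator. The outcomes on the two sides and in different periods are generated by independent uniform variables, as in Section 3.1.

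Two distinct supply units are thus independent or mutually exclusive, so

$$
\mathbb E[M_{k'}\mid M_k=1]\le\mu_{k'}\qquad(k'\ne k).\tag{7}
$$

This is all that we use about the dependence among supply units. The proofs therefore also apply when all the $M_k$ are independent.

On arrival, the demand unit $(i,t)$ is either rejected or matched to an unmatched supply unit $k$ that has arrived by period $t$. A match earns $r_{itk}\ge0$. A limit on waiting is expressed by setting rewards to zero.

### 5.2. Offline Algorithm and Its Upper Bound

Here $\mathsf{OFF}$ sees all arrivals and chooses a maximum-reward matching among the permitted pairs. Let $\mathrm{LP}$ be the value of

$$
\begin{aligned}
\max\quad&\sum_{i,t,k} r_{itk}\,x_{itk}\\
\text{s.t.}\quad&\sum_{i,t}x_{itk}\le\mu_k,\qquad\sum_k x_{itk}\le\lambda_{it},\qquad0\le x_{itk}\le\lambda_{it}\mu_k,\\
&x_{itk}=0\quad\text{if }k=(j,s)\text{ with }s>t.
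\end{aligned}\tag{8}
$$

**Proposition 1.** $\mathbb E[V^{\mathsf{OFF}}]\le\mathrm{LP}$.

*Proof.* Let $x_{itk}$ be the probability that $\mathsf{OFF}$ matches $(i,t)$ to $k$. A unit is matched at most once, and only if it arrives. A pair is matched only if it is permitted and both members arrive, and the latter event has probability $\lambda_{it}\mu_k$. Hence $x$ is feasible, and its objective value is $\mathbb E[V^{\mathsf{OFF}}]$. ∎

### 5.3. Online Algorithm for Two-Sided Matching

Let $S_t$ record the supply arrivals through period $t$. Fix an optimal solution $x^*$ of (8), and put

$$
y_{itk}=\frac{M_k\,x^*_{itk}}{\mu_k},\qquad L_{it}=\sum_k y_{itk},\qquad p_{itk}=\frac{\lambda_{it}\,y_{itk}}{\max(\lambda_{it},L_{it})}.
$$

These are functions of $S_t$, by the last constraint of (8). They are the routing probabilities of Truong and Wang, because $\lambda/\max(\lambda,L)=\min(\lambda,L)/L$ for $L>0$. From the definition and the first constraint of (8),

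$$
\sum_k p_{itk}\le\lambda_{it},\qquad\sum_{i,t}p_{itk}\le\sum_{i,t}\frac{x^*_{itk}}{\mu_k}\le1.\tag{9}
$$

When $(i,t)$ arrives, the algorithm $\mathsf{ON}$ takes two steps.

1. *Separation.* Using fresh randomness, route the unit to $k$ with probability $p_{itk}/\lambda_{it}$. With the remaining probability, reject it. Only supply units that have already arrived can be chosen.
2. *Admission.* The chosen unit $k$ accepts or rejects by running its own copy of $\mathsf{STP}$, with rewards $r_{itk}$, arrival probabilities $p_{itk}$, and $\bar{\mathcal T}=1$.

### 5.4. Performance of the Online Algorithm

Separation retains at least half of each variable of the linear program.

**Lemma 1.** $\mathbb E[p_{itk}]\ge x^*_{itk}/2$ *for all $i,t,k$.*

*Proof.* Fix $(i,t)$ and omit these subscripts. On the event $M_k=1$, we have $y_k=x_k^*/\mu_k\le\lambda$, so $\max(\lambda,L)\le\lambda+\sum_{k'\ne k}y_{k'}$. By (7), the conditional mean of this bound is at most $\lambda+\sum_{k'\ne k}x^*_{k'}\le2\lambda$. Jensen's inequality for $z\mapsto1/z$ gives

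$$
\mathbb E[p_k]=\lambda x_k^*\;\mathbb E\Big[\frac1{\max(\lambda,L)}\,\Big|\,M_k=1\Big]\ \ge\ \frac{\lambda x_k^*}{2\lambda}=\frac{x_k^*}2.\qquad∎
$$

**Theorem 2** (Truong and Wang 2019, Theorem 5). *In the model of Section 5.1,*

$$
\mathbb E[V^{\mathsf{ON}}]\ \ge\ \tfrac14\,\mathrm{LP}\ \ge\ \tfrac14\,\mathbb E[V^{\mathsf{OFF}}].
$$

*Proof.* Fix a supply unit $k$. Separation ignores earlier matches. Given $S_T$, the demand units routed to $k$ therefore arrive independently across periods, at most one per period, with probabilities $p_{itk}$. By (9), this is the model of Section 3.1 with $\bar{\mathcal T}=1$. By Theorem 1 and Lemma 1, the expected reward earned at $k$ is at least

$$
\frac12\sum_{i,t}r_{itk}\,\mathbb E[p_{itk}]\ \ge\ \frac14\sum_{i,t}r_{itk}\,x^*_{itk}.
$$

Sum over $k$ and apply Proposition 1. ∎
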